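# The Failure Set of Prox-Regularity and its Calculus

Claude

*Autonomous unpublished manuscript*

The chain and sum rules of Poliquin and Rockafellar assume prox-regularity for every multiplier. We ask how far prox-regularity for some subgradients forces it for others. Let $K$ be the closure of the proximal subdifferential of an l.s.c. function at a point, assumed nonempty, and let $B$ be the set of subgradients for which prox-regularity fails there. We determine all the pairs $(K,B)$ that occur in $\mathbb R^n$, $n\ge2$. If $K$ is unbounded, $B$ can be any closed set. If $K$ is bounded, the closed set $B$ must be attached to the boundary of $K$, in a sense that combines connectedness with convexity, and nothing more is required. In particular, prox-regularity spreads from the boundary of a bounded $K$ to all subgradients. Contrary to a recent assertion, it does not pass to convex hulls. For bounded $K$, under the usual constraint qualifications, we deduce chain and sum rules that identify the multipliers to be examined. For Lipschitz functions these rules are the best possible in terms of $K$ and $B$.

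*Keywords:* Prox-regular, proximal subgradient, directional subdifferential, multiplier, chain rule, sum rule

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C30

## 1. Introduction

Let $f$ be a proper, l.s.c. function on $\mathbb R^n$ that is finite at $\bar x$. Its sets of proximal, regular and limiting subgradients are written $\partial_pf(x)$, $\hat\partial f(x)$ and $\partial f(x)$; see [15]. The following property comes from [11].

**Definition 1.1.** One calls $f$ *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if, for some $\epsilon>0$ and $r\ge0$,
$$f(x')\ge f(x)+\langle v,x'-x\rangle-r|x'-x|^2 \tag{1}$$
holds as soon as $v\in\partial f(x)$ and the numbers $|x-\bar x|$, $|x'-\bar x|$, $|f(x)-f(\bar x)|$, $|v-\bar v|$ are all less than $\epsilon$. The *failure set* $B(f,\bar x)$ consists of the $\bar v\in\partial f(\bar x)$ for which $f$ is not prox-regular at $\bar x$. We also put $K(f,\bar x)=\operatorname{cl}\partial_pf(\bar x)$, and call $(K(f,\bar x),B(f,\bar x))$ the *pair* of $f$ at $\bar x$.

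Poliquin and Rockafellar [12, Thm. 3.1] proved a chain rule for $g\circ F$, with $F$ of class $\mathcal C^2$. Under a constraint qualification, $g\circ F$ is prox-regular at $\bar x$ for $\bar v$ if $g$ is prox-regular at $F(\bar x)$ for every multiplier, that is, every $y\in\partial g(F(\bar x))$ with $\nabla F(\bar x)^*y=\bar v$. In our notation,
$$B(g\circ F,\bar x)\subset\nabla F(\bar x)^*B(g,F(\bar x)). \tag{2}$$
Their sum rule has a similar hypothesis. There is one condition for each multiplier, and it is natural to ask whether these conditions are independent and whether all are needed. Which sets can be failure sets, and which of their points can affect a composition or a sum?

Later work has weakened the constraint qualification for sets and for convex outer functions ([1], [10]), or added parameters ([7]). The closest statement we know about the failure set itself is in a preprint of Benko and Rockafellar [3, Prop. 2.6(a)]. It asserts that prox-regularity for all subgradients in a compact set extends to the convex hull of that set. Example 2.1 shows that this is incorrect in the plane. Functions of one variable with failure at interior points of $K$ are studied by Jasper and Wang [9]. Realization problems for subdifferentials and ranges of gradients, without reference to prox-regularity, are treated in [4], [5], [6] and [8].

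Section 2 contains the example, two lemmas, and the geometric condition that governs failure sets. In Section 3 we show that this condition characterizes the pairs $(K,B)$ with $K\ne\emptyset$ when $n\ge2$.

In Section 4 we sharpen (2) and the sum rule for functions whose set $K$ is nonempty and bounded. A multiplier in the failure set can do harm only if it is attached to a point of $K$ that $\nabla F(\bar x)^*$ sends to the boundary of $\nabla F(\bar x)^*K$. When $B$ is bounded too, every such multiplier does harm in some example with the same $K$, $B$ and $\nabla F(\bar x)$.

## 2. Failure sets

Let $(K,B)$ be the pair of $f$ at $\bar x$. The set $K$ is closed and convex. The set $B$ is closed, because prox-regularity for $\bar v$ is inherited by nearby subgradients. Inequality (1) makes $v$ a proximal subgradient at $x$. Hence $\partial f(\bar x)=K\cup B$, and we have a test for failure:
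$$x_k\to\bar x,\quad f(x_k)\to f(\bar x),\quad \partial f(x_k)\ni v_k\to v,\quad \hat\partial f(x_k)=\emptyset\quad\Longrightarrow\quad v\in B. \tag{3}$$

**Example 2.1.** *The function $f(s,t)=\max\{2|t|,\,3s^2-|t|\}$ is prox-regular at the origin for $(0,2)$ and $(0,-2)$, but not for $(0,0)$.*

We have $\partial f(0,0)=\{0\}\times[-2,2]$. The subgradients are $(0,\pm2)$ where $|t|>s^2$, and $(6s,\pm1)$ where $|t|<s^2$. At $t=\pm s^2\ne0$ they are $(6\lambda s,\pm(2-3\lambda))$ with $\lambda\in[0,1]$.

Thus a subgradient with second component greater than $1$ is the gradient of a convex function $3\lambda s^2+(2-3\lambda)t$, with $0\le\lambda<1/3$, at a point where this function equals $f$. This function is a convex combination of $2t$ and $s^2+t$. Both lie below $f$, since $f\ge2t$ and $f\ge 2s^2$. So (1) holds with $r=0$ for $v$ near $(0,2)$, and by symmetry for $v$ near $(0,-2)$.

Now take $x=(s,s^2)$, $x'=(s,-s^2)$ and $\lambda=2/3+s$, with $s\searrow0$. Then $v=(6\lambda s,-3s)\to0$, and (1) would say $0\ge6s^3-4rs^4$, which is false for small $s$.

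The first lemma is the compactness argument used in [12] and [3].

**Lemma 2.2.** *Let $\Gamma$ be a compact set disjoint from $B$. For some $\epsilon>0$ and $r\ge0$, the property in Definition 1.1 holds with $\operatorname{dist}(v,\Gamma)$ in place of $|v-\bar v|$.*

**Proof.** Each $\bar v\in\Gamma$ has constants $\epsilon_{\bar v}$, $r_{\bar v}$ as in the definition. Indeed, if $\bar v\notin\partial f(\bar x)$, the requirement is vacuous for small $\epsilon_{\bar v}$. Cover $\Gamma$ by finitely many open balls with centers $\bar v$ and radii $\epsilon_{\bar v}/2$. Take the least of these radii and the largest of the corresponding $r_{\bar v}$. □

The second lemma says that failure can always be detected away from $\bar x$.

**Lemma 2.3.** *If $\bar v\in B$, there are $x_k\to\bar x$, $x_k'\to\bar x$ and $v_k\to\bar v$ with $x_k\ne\bar x$, $f(x_k)\to f(\bar x)$, $v_k\in\partial f(x_k)$ and*
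$$f(x_k')<f(x_k)+\langle v_k,x_k'-x_k\rangle-k|x_k'-x_k|^2. \tag{4}$$

**Proof.** Let $\bar x=0$ and $f(0)=0$. If there are no such sequences, the property in Definition 1.1 holds under the extra restriction $x\ne0$. We show that it then holds at $x=0$ as well, with a smaller $\epsilon$.

Let $C=\hat\partial f(0)$, a closed convex set. Let $E$ be the set of limits of $v_k\in\partial f(x_k)$ with $0\ne x_k\to0$ and $f(x_k)\to0$. We claim that
$$\partial f(0)\subset E\cup\operatorname{int}C .$$
By definition $\partial f(0)\subset E\cup C$, so consider $v\in\operatorname{bd}C$. For $h=f-\langle v,\cdot\rangle$ we have $\liminf_{x\to0}h(x)/|x|=0$. Choose $0\ne x_k\to0$ and $0<\theta_k\to0$ such that $h(x_k)\le\theta_k|x_k|$, while $h\ge-\theta_k|x_k|$ on the ball $|z-x_k|\le|x_k|/2$. The function $h(z)+9\theta_k|z-x_k|^2/|x_k|$ attains its minimum over this ball at an interior point $z_k$. Then $z_k\neq0$, $|h(z_k)|\le\theta_k|x_k|$, and $f$ has a subgradient at $z_k$ within $9\theta_k$ of $v$. So $v\in E$, proving the claim.

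For $v\in E$ near $\bar v$, inequality (1) at $x=0$ follows by passing to the limit. It remains to treat $v\in\operatorname{int}C$ near $\bar v$, and we may suppose that $\bar v\in C$ and $\operatorname{int}C\neq\emptyset$. If $\bar v\in\operatorname{int}C$, then $f(x')\ge\langle v,x'\rangle$ for all $(x',v)$ near $(0,\bar v)$.

If $\bar v\in\operatorname{bd}C$, fix $v_0\in\operatorname{int}C$. By continuity of the gauge of $C-v_0$, each $v\in C$ near $\bar v$ lies on a segment from $v_0$ to a point $v'\in\operatorname{bd}C\subset E$ near $\bar v$. A convex combination of the inequalities for $v_0$ and $v'$ gives the inequality for $v$. Thus $\bar v\notin B$, a contradiction. □

The geometric condition makes sense without reference to a function.

**Definition 2.4.** Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $B\subset\mathbb R^n$ be closed. For $a\in\mathbb R^n$, let $[a]$ be the intersection of all bounded open convex sets $H$ such that
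$$a\in H\qquad\text{and}\qquad B\cap\operatorname{bd}H=\emptyset,$$
with $[a]=\mathbb R^n$ if there are none. The points of $B\cap[a]$ are said to be *attached* to $a$. The pair $(K,B)$ is *admissible* if $K$ is unbounded or every point of $B$ is attached to a point of $\operatorname{bd}K$.

Boundaries are taken in $\mathbb R^n$, so $\operatorname{bd}K=K$ when $K$ has no interior. If $a\notin B$, then $[a]=\{a\}$ and nothing is attached to $a$. In general $[a]$ is convex and contains every connected component of $B$ that it meets.

Attachment can therefore cross gaps in $B$. Let $K$ be the closed unit disk, and let $B$ be the closed upper half of the unit circle together with one point $p$. The pair is admissible for $p=(0,1/2)$, which lies in the convex hull of the half circle. It is not admissible for $p=(0,-1/2)$, as one sees by taking for $H$ the open $1/4$-neighborhood of the upper half disk.

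For bounded $K$ and $d\in\mathbb R^n$ we put
$$K(d)=\operatorname*{argmax}_{a\in K}\langle a,d\rangle,\qquad T(d)=K(d)\cup\bigcup_{a\in K(d)}\bigl(B\cap[a]\bigr). \tag{5}$$
Thus $T(d)$ is the face of $K$ exposed by $d$, together with everything attached to it. For an admissible pair, $T(0)=K\cup B$.

## 3. Characterization of failure sets

For $d\ne0$, the directional subdifferential $\partial f(\bar x;d)$ consists of the limits of $v_k\in\partial f(x_k)$, where $x_k=\bar x+t_kd_k$, $t_k\searrow0$, $d_k\to d$ and $f(x_k)\to f(\bar x)$; cf. [2]. By a diagonal argument the $v_k$ may be taken to be regular subgradients.

The next proof compares $f$, after a quadratic has been added, with a convex minorant. This idea is familiar from variational convexity [14].

**Theorem 3.1.** *Let $(K,B)$ be the pair of $f$ at $\bar x$, with $K$ nonempty and bounded. Then $\partial f(\bar x;d)\subset T(d)$ for every $d\ne0$.*

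**Proof.** Let $\bar x=0$ and $f(0)=0$. Take $v\in\partial f(0;d)$, with $x_k$ and $v_k\in\hat\partial f(x_k)$ as above.

Suppose first that $v\notin B$. Then $v\in K$, and (1) gives $\langle v_k,x_k\rangle\ge f(x_k)-r|x_k|^2$ for large $k$. For each $w\in\partial_pf(0)$ we also have $f(x_k)\ge\langle w,x_k\rangle-O(|x_k|^2)$. Hence $\langle v-w,d\rangle\ge0$, and $v\in K(d)$.

Now suppose that $v\in B$ but $v\notin T(d)$. By compactness, $K(d)$ is covered by bounded open convex sets $H_1,\dots,H_p$, each meeting $K(d)$, such that $v\notin H_j$ and $\Gamma=\bigcup_j\operatorname{bd}H_j$ misses $B$. Since $v\in B$,
$$v\notin\operatorname{cl}H_1\cup\dots\cup\operatorname{cl}H_p. \tag{6}$$

Take $\epsilon$ and $r$ from Lemma 2.2, let $X$ be the closed ball of radius $\epsilon/2$ about $0$, and put
$$K_R=\{w\mid f(x)+R|x|^2\ge\langle w,x\rangle\ \text{ for all }x\in X\}.$$
As $f$ is bounded below on $X$, these compact convex sets increase to $\partial_pf(0)$ as $R\to\infty$. Their support functions converge to that of $K$, so all cluster points of the faces $K_R(d)$ lie in $K(d)$. We can therefore fix $R\ge r+1$ such that $K_R$ meets every $H_j$ and $K_R(d)\subset\bigcup_jH_j$.

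Let $\varphi=f+R|\cdot|^2$ on $X$ and $\varphi=\infty$ elsewhere. Let $\psi$ be the greatest l.s.c. convex minorant of $\varphi$. Then $\psi(0)=0$ and $\partial\psi(0)=K_R$. This set is nonempty and bounded, so $\psi$ is finite near $0$ by [13, Thm. 23.4]. Near $0$, the mapping $\partial\psi$ is thus upper semicontinuous, with nonempty compact convex values.

For $z$ near $0$ we have $\partial\varphi(z)=\partial f(z)+2Rz$. Consequently, when $|z|$ and $|\varphi(z)|$ are small enough, Lemma 2.2 gives
$$w\in\Gamma\cap\partial\varphi(z)\quad\Longrightarrow\quad\varphi\ge\psi\ge\varphi(z)+\langle w,\cdot-z\rangle+|\cdot-z|^2. \tag{7}$$
The lower bound passes from $\varphi$ to $\psi$ because it is convex. In this situation $\psi(z)=\varphi(z)$, $w\in\partial\psi(z)$, and $z$ is the only minimizer of $\psi-\langle w,\cdot\rangle$.

*Step 1. For $x$ near $0$, if $\partial\psi(x)$ meets $\Gamma$, then $\psi(x)=\varphi(x)$.*

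Otherwise there are $u_i\to0$ and $w_i\in\Gamma\cap\partial\psi(u_i)$ with $\psi(u_i)<\varphi(u_i)$. We may assume $w_i\to w\in\Gamma\cap K_R$. Let $z_i$ minimize $\varphi-\langle w_i,\cdot\rangle$. By (7) at $z=0$,
$$\langle w,z_i\rangle+|z_i|^2\le\varphi(z_i)\le\langle w_i,z_i\rangle .$$
Hence $z_i\to0$ and $\varphi(z_i)\to0$, so (7) eventually applies to $w_i\in\partial\varphi(z_i)$. Since $u_i$ minimizes $\psi-\langle w_i,\cdot\rangle$, we get $u_i=z_i$ and $\psi(u_i)=\varphi(u_i)$, a contradiction.

*Step 2. Let $\sigma_j$ be the support function of $H_j$. For $x$ near $0$, if $\partial\psi(x)$ meets $H_j$, then*
$$\varphi(x)\le\varphi(z)+\sigma_j(x-z)\quad\text{for all }z. \tag{8}$$

Fix $c\in K_R\cap H_j$ and $\delta>0$ such that $H_j$ contains the ball of radius $\delta$ about $c$. Let $z$ minimize the right side of (8). Comparison with the origin gives
$$\langle c,x\rangle+\delta|x-z|\le\varphi(z)+\sigma_j(x-z)\le\sigma_j(x).$$
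So $|z|$ and $|\varphi(z)|$ are $O(|x|)$, and (7) is available at $z$.

Suppose $z\ne x$. The sum rule [15, Cor. 10.9] gives $w\in\partial\varphi(z)\cap\partial\sigma_j(x-z)$. Then $w\in\operatorname{cl}H_j$ and $\langle w,x-z\rangle=\sigma_j(x-z)$, so $w\in\operatorname{bd}H_j$. By (7), $w\in\partial\psi(z)$. For $a\in\partial\psi(x)\cap H_j$, monotonicity of $\partial\psi$ now yields
$$\langle a,x-z\rangle\ge\langle w,x-z\rangle=\sigma_j(x-z).$$
This is impossible because $H_j$ is open. Hence $z=x$, which proves (8).

*Step 3. Conclusion.*

Put $w_k=v_k+2Rx_k\in\hat\partial\varphi(x_k)$ and $D_k=\partial\psi(x_k)$. We have $\langle a-c,x_k\rangle\ge0$ for $a\in D_k$ and $c\in K_R$. So all cluster points of the sets $D_k$ lie in $K_R(d)$, and $D_k\subset\bigcup_jH_j$ for large $k$. We show that $w_k\in\bigcup_j\operatorname{cl}H_j$ for large $k$.

If $D_k$ misses $\Gamma$, then by connectedness it lies in a single $H_j$. The same is true of $\partial\psi(x)$ for $x$ near $x_k$. For those $x$, (8) gives $\varphi(x)\le\varphi(x_k)+\sigma_j(x-x_k)$. Hence $\langle w_k,\cdot\rangle\le\sigma_j$, that is, $w_k\in\operatorname{cl}H_j$.

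If $D_k$ meets $\Gamma$, Step 1 shows that $D_k\subset\hat\partial\varphi(x_k)$. Let $a$ be the point of $D_k$ nearest to $w_k$, and choose $j$ with $a\in H_j$. If $w_k\notin H_j$, the segment from $a$ to $w_k$ contains a point $w\ne a$ of $\operatorname{bd}H_j$. This point belongs to the convex set $\hat\partial\varphi(x_k)$, hence to $D_k$ by (7). It is nearer to $w_k$ than $a$ is, which is impossible. So $w_k\in H_j$.

Since $w_k\to v$, we have contradicted (6). □

**Theorem 3.2.**

(a) *The pair of a proper, l.s.c. function at any point where it has a proximal subgradient is admissible.*

(b) *For $n\ge2$, every admissible pair $(K,B)$ in $\mathbb R^n$ is the pair at $0$ of a continuous function. If $K$ and $B$ are bounded, this holds for $n=1$ too, and the function can be taken locally Lipschitz.*

For (b) we need two lemmas. By a *bump* we mean a nonnegative Lipschitz function with compact support. Translation and the rescaling $b\mapsto\tau b(\cdot/\tau)$, $\tau>0$, do not change the range of $\partial b$.

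Let $U$ be open and $a\in U$. Call $v$ *reachable* from $a$ in $U$ if there is a bump $b$ such that
$$a+\partial b(x)\subset U\ \text{ for all }x,\qquad b(0)>0,\qquad b(x)=b(0)+\langle v-a,x\rangle\ \text{ near }0. \tag{9}$$
Inserting small bumps into affine pieces is a known way of producing connected gradient ranges ([4], [6]). We also take minima of bumps, which is what allows gaps to be crossed.

**Lemma 3.3.** *The set $S$ of points reachable from $a$ in $U$ contains $a$ and is a union of components of $U$. Its convex hull $H$ is open, $H\cap U=S$, and $U\cap\operatorname{bd}H=\emptyset$.*

*Moreover, for $v\in S$ and every sufficiently small $\eta>0$, there is a bump as in (9) with the last condition replaced by $b(x)=b(0)+\langle v-a,x\rangle-\eta|x|$ near $0$.*

**Proof.** Suppose $b$ satisfies (9), and $p$ is a bump with $v+\partial p(x)\subset U$ for all $x$. For small $\tau$, the support of $\tau p(\cdot/\tau)$ lies in an open set where $b$ is affine. So $b+\tau p(\cdot/\tau)$ still satisfies the first two conditions in (9). The choice $p(x)=\max\{0,1-\eta|x|\}$ proves the last assertion.

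If $U$ contains the closed ball of radius $\rho$ about $v$, and $|w-v|\le\rho$, we may use the $\rho$-Lipschitz bump
$$p(x)=\max\bigl\{0,\min\{1+\langle w-v,x\rangle,\ 2-\rho|x|\}\bigr\}.$$
Thus $S$ contains every closed ball in $U$ centered at a point of $S$. It follows that $S$ is open and relatively closed in $U$, and that $H$ is open. The same $p$, with $v=w=a$, shows that $a\in S$.

Now let $v\in H\cap U$. Then $v$ is interior to the convex hull of finitely many $v_i\in S$. Rescale their bumps $b_i$ so that $b_i(0)=1$, and put $b=\min_ib_i$. A regular subgradient of $b$ is a regular subgradient of each active $b_i$, so $\partial b(x)\subset\bigcup_i\partial b_i(x)$. For some $c>0$ we have, near $0$,
$$b(x)=1+\min_i\langle v_i-a,x\rangle\le1+\langle v-a,x\rangle-c|x|.$$
For small $\rho$, the affine function $\ell(x)=1-c\rho/2+\langle v-a,x\rangle$ is positive on the ball $|x|\le\rho$. It exceeds $b$ near the boundary of this ball and is less than $b$ near $0$. Replacing $b$ by $\min\{b,\ell\}$ on the ball gives (9). Hence $H\cap U=S$.

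Finally, a point of $U\cap\operatorname{bd}H$ would be a limit of points of $H\cap U=S$. It would then belong to $S\subset H$, although $H$ is open. □

The bumps will be added to the following function.

**Lemma 3.4.** *Let $K$ be closed and convex, with $0\in K$, and let*
$$q(x)=\max_{w\in K}\bigl\{\langle w,x\rangle-|w|^3|x|^2\bigr\}.$$
*Then $q$ is continuous, of class $\mathcal C^1$ away from $0$, and locally Lipschitz if $K$ is bounded. It has these properties.*

(a) *$\partial_pq(0)=\hat\partial q(0)=K$, and every cluster point of $\nabla q(x)$ as $x\to0$ lies in $K$.*

(b) *If $x\ne0$ and $v=\nabla q(x)$, or $x=0$ and $v\in K$, then for all $x'$,*
$$q(x')\ge q(x)+\langle v,x'-x\rangle-27|v|^3|x'-x|^2.$$

(c) *Every $a\in\operatorname{bd}K$ is a cluster point of $\nabla q(x)$ as $x\to0$. If $K$ is unbounded, then $\nabla q$ is unbounded on every punctured neighborhood of $0$.*

(d) *$\nabla q(x)=0$ if $x\ne0$ is normal to $K$ at $0$.*

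**Proof.** For $x\ne0$ the maximizer $w=w(x)$ exists and is unique. Comparing it with $tw$, $t\in[0,1]$, gives $\langle w,x\rangle\ge3|w|^3|x|^2$, so $3|w|^2|x|\le1$. Hence $0\le q(x)\le\sqrt{|x|/3}$. The maximizers are locally bounded away from the origin, so there $q$ is $\mathcal C^1$ by [15, Thm. 10.31], with
$$\nabla q(x)=w-2|w|^3x,\qquad|\nabla q(x)|\ge|w|/3. \tag{10}$$
For bounded $K$ the functions being maximized are locally Lipschitz, uniformly in $w$.

Each of these functions minorizes $q$, and $q$ is at most the support function of $K$. This gives the equalities in (a). If $\nabla q(x)$ stays bounded along a sequence $x\to0$, so does $w(x)$ by (10), and then $\nabla q(x)-w(x)\to0$. This completes (a).

For (b) with $x\neq0$, expand the quadratic $\langle w(x),\cdot\rangle-|w(x)|^3|\cdot|^2$ about $x$ and use (10). For $x=0$, take $w=v$ in the definition of $q$.

Let $e$ be a unit normal to $K$ at $a\in\operatorname{bd}K$. For small $s>0$ there is $\tau\ge0$ such that $x=3s^2|a|a+\tau e$ has norm $s$. Then $x-3|x|^2|a|a$ is normal to $K$ at $a$, which means that $w(x)=a$. So $\nabla q(x)\to a$ as $s\to0$. If $|\nabla q|\le L$ near $0$, then $q\le L|\cdot|$ near $0$, and $K$ is bounded by (a). This proves (c). In (d) we have $w(x)=0$. □

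**Proof of Theorem 3.2.** (a) Suppose $K$ is bounded, and let $v\in B$. By Lemma 2.3, after passing to a subsequence, $v\in\partial f(\bar x;d)$ for a unit vector $d$. By Theorem 3.1, $v$ is attached to a point of $K(d)\subset\operatorname{bd}K$, possibly to itself.

(b) Adding a linear function to $f$ translates both $K$ and $B$, so we may assume $0\in K$. If $B=\emptyset$, take $f=q$. Otherwise choose a sequence $v_k\in B$ that has every point of $B$ as a cluster point. Let
$$U_k=\{w\mid\operatorname{dist}(w,B)<1/k\}\cup\{w\mid|w|>k\},$$
where the second set is omitted if $K$ and $B$ are both bounded.

Using Lemma 3.4(c), we choose $a_k\in U_k$ and $x_k\ne0$, with $|x_{k+1}|<|x_k|/4$, as follows.

- If $K$ is bounded, take $a_k\in\operatorname{bd}K$ with $v_k\in[a_k]$; necessarily $a_k\in B$. Then take $x_k$ with $|\nabla q(x_k)-a_k|<1/k$.
- If $K$ is unbounded, take $x_k$ with $|\nabla q(x_k)|>k$, and put $a_k=\nabla q(x_k)$.

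We claim that $v_k$ is reachable from $a_k$ in $U_k$. Let $S$ and $H$ be as in Lemma 3.3; it suffices to show $v_k\in H$. Suppose the set $\{|w|>k\}$ was included in $U_k$ and $S$ meets it. That set is connected, since $n\ge2$, so $S$ contains it and $H=\mathbb R^n$. In every other case $K$ and $H$ are bounded. Since $a_k\in H$ and $\operatorname{bd}H$ misses $B$, we then have $v_k\in[a_k]\subset H$.

Let $Q_k$ be a closed ball about $x_k$, of radius at most $|x_k|/4$, on which $|\nabla q-a_k|<1/k$. These balls are disjoint. By Lemma 3.3, after rescaling and translation, there is a bump $b_k\le|x_k|^2$, supported in $Q_k$, such that $a_k+\partial b_k(x)\subset U_k$ for all $x$ and
$$b_k(x)=b_k(x_k)+\langle v_k-a_k,x-x_k\rangle-\eta_k|x-x_k|\quad\text{near }x_k, \tag{11}$$
where $0<\eta_k<1/k$. Put
$$f=q+\sum_kb_k .$$
Then $q\le f\le q+2|\cdot|^2$. So $f$ is continuous and $\partial_pf(0)=\hat\partial f(0)=K$. If $K$ and $B$ are bounded, the $b_k$ have a common Lipschitz constant, and $f$ is locally Lipschitz.

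By (11), $\hat\partial f(x_k)=\emptyset$, while $\partial f(x_k)$ is nonempty and lies within $2/k$ of $v_k$. The test (3) gives $B\subset B(f,0)$.

Conversely, let $\bar v\notin B$. Take a bounded open neighborhood $V$ of $\bar v$ at positive distance from $B$. On $Q_k$ the subgradients of $f$ are within $1/k$ of $U_k$, so they avoid $V$ for large $k$. Thus, if $v\in V\cap\partial f(x)$ with $x\ne0$ small, then $x$ lies in no $Q_k$, and we have $f(x)=q(x)$ and $v=\nabla q(x)$. By Lemma 3.4(a) it follows also that $V\cap\partial f(0)\subset K$. Since $f\ge q$, Lemma 3.4(b) gives (1) for all small $x$ and all $v\in V\cap\partial f(x)$, with a single $r$. Hence $\bar v\notin B(f,0)$. □

For the calculus we need to place some of the bumps on a given ray.

**Proposition 3.5.** *Let $(K,B)$ be admissible, with $K$ and $B$ bounded. Let $d\ne0$ and $y\in T(d)$. There are a locally Lipschitz function $f$ with pair $(K,B)$ at $0$, and numbers $t_k\searrow0$, such that*
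$$f=h_k-\eta_k|\cdot-t_kd|\quad\text{near }t_kd,$$
*where $h_k$ is $\mathcal C^1$, $\nabla h_k(t_kd)=y$ and $\eta_k\to0$. Here $\eta_k>0$ if $y\in B$, and $\eta_k=0$ otherwise. For two such sets of data with the same $d$, the same $t_k$ can be used.*

**Proof.** Choose $a\in K(d)$ with $y\in[a]$, taking $a=y$ if $y\notin B$. Translate so that $a=0$. By Lemma 3.4(d), $\nabla q(td)=0$ for all $t>0$.

In the preceding construction, use only the odd indices for the sequence that clusters at all points of $B$; if $B=\emptyset$, omit them. For even $k$, take $x_k$ on the ray through $d$, with $a_k=0$ and $v_k=y$. If $y\notin B$, put $b_k=0$ for these $k$. The verification that $f$ has pair $(K,B)$ is unchanged, and the even indices give the required points.

The only restriction on each of these points is that it be small relative to the preceding one. Two constructions can therefore be run together with the same points on the ray. □

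The following consequences of Theorem 3.2 show both sides of the answer.

**Corollary 3.6.**

(a) *Suppose $K(f,\bar x)$ is nonempty and bounded, and $f$ is prox-regular at $\bar x$ for each of its boundary points. Then $\partial f(\bar x)=K(f,\bar x)$, and $f$ is prox-regular at $\bar x$ for every subgradient.*

(b) *Let $K$ be nonempty, compact and convex, and let $B$ be any closed subset of $\operatorname{bd}K$. There is a locally Lipschitz $f$ with $\partial f(0)=K$ and $B(f,0)=B$. In particular, if $K$ has no interior, every closed subset of $K$ is a failure set.*

**Proof.** In (a), nothing is attached to any point of $\operatorname{bd}K$, so $B=\emptyset$. In (b), each point of $B$ is attached to itself. □

## 4. Calculus of failure sets

Let $F:\mathbb R^n\to\mathbb R^m$ be of class $\mathcal C^2$, and let $g$ be proper, l.s.c. and finite at $\bar u=F(\bar x)$. Write $A=\nabla F(\bar x)$ and $f=g\circ F$. We use the constraint qualification of [12], in which $\partial^\infty$ denotes horizon subgradients:
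$$y\in\partial^\infty g(\bar u),\quad A^*y=0\quad\Longrightarrow\quad y=0. \tag{12}$$
It is automatic for locally Lipschitz $g$. It implies that $\partial f(x)\subset\nabla F(x)^*\partial g(F(x))$ when $(x,f(x))$ is near $(\bar x,f(\bar x))$; see [15, Thm. 10.6].

**Theorem 4.1.**

(a) *Assume (12). Let $(K,B)$ be the pair of $g$ at $\bar u$, with $K$ nonempty and bounded, and define $T$ by (5). Then*
$$B(f,\bar x)\subset\bigcup_{d\ne0}A^*\bigl(B\cap T(Ad)\bigr). \tag{13}$$

(b) *Let $(K,B)$ be an admissible pair of bounded sets in $\mathbb R^m$, let $A$ be an $m\times n$ matrix, and let $\bar v$ belong to the right side of (13). There are a locally Lipschitz $g$ with pair $(K,B)$ at $0$, and a polynomial mapping $F$ of degree at most two with $F(0)=0$ and $\nabla F(0)=A$, such that $\bar v\in B(g\circ F,0)$. If $A$ is injective, one can take $F=A$.*

**Proof.** (a) Let $\bar v\in B(f,\bar x)$, and take sequences from Lemma 2.3. We may assume $(x_k-\bar x)/|x_k-\bar x|\to d$. Write $v_k=\nabla F(x_k)^*y_k$ with $y_k\in\partial g(F(x_k))$. The $y_k$ are bounded, since otherwise a cluster point of $y_k/|y_k|$ would violate (12). So we may assume $y_k\to y\in\partial g(\bar u)$, and then $A^*y=\bar v$.

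If $y\notin B$, then for some $r$ and all large $k$,
$$f(x_k')\ge f(x_k)+\langle y_k,F(x_k')-F(x_k)\rangle-r|F(x_k')-F(x_k)|^2 .$$
As $F$ is $\mathcal C^2$, the right side is at least $f(x_k)+\langle v_k,x_k'-x_k\rangle-r'|x_k'-x_k|^2$, with $r'$ independent of $k$. This contradicts (4), so $y\in B$.

If $Ad\ne0$, then $y\in\partial g(\bar u;Ad)\subset T(Ad)$ by Theorem 3.1. If $Ad=0$, then $y\in B\subset T(0)$ by Theorem 3.2(a).

(b) Write $\bar v=A^*y$ with $y\in B\cap T(Ad)$ and $|d|=1$. If $Ad\ne0$, put $e=Ad$ and $F=A$. If $Ad=0$, admissibility provides $e\ne0$ with $y\in T(e)$, and we put $F(x)=Ax+\langle d,x\rangle^2e$.

Let $g$ be given by Proposition 3.5 for $e$ and $y$. Take $x_k=t_kd$ in the first case and $x_k=\sqrt{t_k}\,d$ in the second. In both cases $F(x_k)=t_ke$ and $\nabla F(x_k)d\ne0$. Near $x_k$,
$$f=h_k\circ F-\eta_k|F(\cdot)-F(x_k)|,\qquad\eta_k>0.$$
This function has a concave corner along the line through $x_k$ in direction $d$, so $\hat\partial f(x_k)=\emptyset$. The set $\partial f(x_k)$ is nonempty and lies within $O(\eta_k)$ of $\nabla F(x_k)^*y$, which tends to $\bar v$. By (3), $\bar v\in B(f,0)$. □

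For a sum, the two summands must be examined in a common direction.

**Theorem 4.2.**

(a) *Let $f_1$, $f_2$ be proper, l.s.c. and finite at $\bar x$, with pairs $(K_i,B_i)$ there. Suppose that each $K_i$ is nonempty and bounded, and that $\partial^\infty f_1(\bar x)\cap(-\partial^\infty f_2(\bar x))=\{0\}$. Then every $\bar v\in B(f_1+f_2,\bar x)$ can be written, for some $d\ne0$, as*
$$\bar v=y_1+y_2,\qquad y_1\in T_1(d),\quad y_2\in T_2(d),\qquad y_i\in B_i\ \text{ for at least one }i. \tag{14}$$

(b) *Let $(K_i,B_i)$, $i=1,2$, be admissible pairs of bounded sets, and let $\bar v$ have the form (14). There are locally Lipschitz $f_i$ with these pairs at $0$ such that $\bar v\in B(f_1+f_2,0)$.*

**Proof.** (a) Apply Lemma 2.3 to $f_1+f_2$, and let $d$ be a limiting direction as before. Lower semicontinuity gives $f_i(x_k)\to f_i(\bar x)$ for each $i$. The qualification condition holds at $x_k$ for large $k$, so [15, Cor. 10.9] gives $v_k=y_k^1+y_k^2$ with $y_k^i\in\partial f_i(x_k)$. These vectors are bounded, since otherwise normalizing them would produce opposite nonzero horizon subgradients at $\bar x$.

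Along a subsequence $y_k^i\to y_i\in\partial f_i(\bar x;d)$, and $y_i\in T_i(d)$ by Theorem 3.1. If neither $y_i$ belonged to $B_i$, adding the two inequalities (1) would contradict (4).

(b) Take $f_1$ and $f_2$ from Proposition 3.5, with common $t_k$. Near $t_kd$ their sum is a $\mathcal C^1$ function with gradient $\bar v$ at $t_kd$, minus $\eta_k|\cdot-t_kd|$, where $0<\eta_k\to0$. Now (3) applies. □

We end with two cases of Theorem 4.1. In the first, few subgradients need to be examined. In the second, no multiplier can be omitted.

**Corollary 4.3.** *In the setting of Theorem 4.1(a), suppose $g$ is prox-regular at $\bar u$ for every $y\in K$ with $A^*y\in\operatorname{bd}(A^*K)$. Then $f$ is prox-regular at $\bar x$ for all its subgradients. For instance, if $n=1$, $A\ne0$ and $K$ is strictly convex, it suffices to examine two subgradients of $g$.*

**Proof.** Let $d\ne0$. For $a\in K(Ad)$, the point $A^*a$ maximizes $\langle\cdot,d\rangle$ over $A^*K$, so it is a boundary point of that set. Hence $a\notin B$, and nothing is attached to $a$. The right side of (13) is therefore empty. □

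**Corollary 4.4.** *Let $Y\subset\mathbb R^p$ be compact and convex, and let $y_0\in Y$. There is a locally Lipschitz function $g$ on $\mathbb R\times\mathbb R^p$, with $\partial g(0,0)=\{0\}\times Y$, that is prox-regular at the origin for every subgradient except $(0,y_0)$, while $g(\cdot,0)$ is not prox-regular at $0$ for its subgradient $0$.*

**Proof.** The pair $K=\{0\}\times Y$, $B=\{(0,y_0)\}$ is admissible. For $Ax=(x,0)$ we have $K(Ad)=K$. Apply Theorem 4.1(b). □

Here all of $\{0\}\times Y$ is the multiplier set, and $y_0$ is arbitrary. So the hypothesis of [12, Thm. 3.1] cannot in general be restricted to the extreme multipliers, or to those in the relative interior of the multiplier set.
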